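# The Ergodic Error of Tempered Geodesic MCMC via a Self-Bounding Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the optimization guarantee of Birdal, Şimşekli, Eken and Ilic for Tempered Geodesic Markov Chain Monte Carlo (TG-MCMC). Under their assumptions, we show that every iterate has expected suboptimality $\mathcal O(1/\beta)$, where $\beta$ is the inverse temperature. This implies their bound $\mathcal O(\beta/(Nh)+h/\beta+1/\beta)$ for the average over $N$ steps of size $h$. The proof needs no analysis of the discretization error. It uses a geometric series and the inequalities of Cauchy–Schwarz and Jensen.

## 1 Introduction

Recovering camera poses from noisy relative measurements is a basic step in structure from motion and in simultaneous localization and mapping. When rotations are written as unit quaternions, the task is to minimize a non-convex potential $U$ over $\mathcal X=(\mathbb S^3)^n\times\mathbb R^{3n}$. Birdal et al. [1] approached it by adding an inverse temperature $\beta$ to the geodesic samplers of [2, 3]. Their main theorem states that, for $\beta$ small enough, the iterates $x_k$ satisfy

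$$
\bigl|\mathbb E\hat U_N-U^\star\bigr|=\mathcal O\Bigl(\frac{\beta}{Nh}+\frac h\beta+\frac1\beta\Bigr),\qquad \hat U_N\triangleq\frac1N\sum_{k=1}^NU(x_k),\quad U^\star\triangleq\min U. \tag{1}
$$

The proof in [1], which is the only one we know, has two parts. The first compares $\mathbb E\hat U_N$ with the Gibbs average of $U$. It rescales time in the weak-error theorem of Chen et al. [4], which builds on the Poisson equation method of [5, 6] and takes the order of the integrator as an input. The second compares the Gibbs average with $U^\star$. It adapts an argument of Raginsky et al. [7], using maximum-entropy bounds and an inequality for Bessel functions. The same division into sampling error and Gibbs error appears in related work on Euclidean space [8, 9] and on products of spheres [10].

In this paper, we observe that (1) can be proved without estimating the sampling error. The assumptions of [1] include a Poisson equation. Evaluated at a single iterate, this equation bounds the expected suboptimality in terms of its own square root, and solving that inequality proves the theorem. Our contributions are:

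- An elementary proof of (1) that invokes no convergence theorem.
- An explicit bound for each iterate, in which the terms $\beta/(Nh)$ and $h/\beta$ are not needed.
- A short complement, not required for (1), that recovers the coefficient of $1/\beta$ computed in the appendix of [1].

## 2 Preliminaries and Technical Background

**Notation and definitions:** We write $x=(q_1,\dots,q_n,t)\in\mathcal X\subset\mathbb R^{7n}$, and $d=6n$ for the dimension of $\mathcal X$. The geodesic distance is $\mathrm d_{\mathcal X}$, the Euclidean norm is $|\cdot|$, and $\|Y\|_2\triangleq(\mathbb E|Y|^2)^{1/2}$. As in [1], $x^\star$ is a global minimizer of $U$. The tempered posterior $\mu_\beta$ has density proportional to $e^{-\beta U}$ with respect to volume. We set

$$
f\triangleq U-U^\star\ge0,\qquad \bar U_\beta\triangleq\int U\,d\mu_\beta,\qquad \bar f\triangleq\bar U_\beta-U^\star .
$$

**Quaternion frame:** We identify $\mathbb R^3$ with the imaginary quaternions. For $u=(\omega_1,\dots,\omega_n,\tau)\in\mathbb R^d$, the map $u\mapsto(q_1\omega_1,\dots,q_n\omega_n,\tau)$ is an isometry onto the tangent space at $x$. We write velocities and Riemannian gradients $\nabla_x$ in these coordinates, and put $g\triangleq\nabla_xU$. Define

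$$
x\oplus u\triangleq(q_1e^{\omega_1},\dots,q_ne^{\omega_n},t+\tau),\qquad e^\omega=\cos|\omega|+\frac{\sin|\omega|}{|\omega|}\,\omega .
$$

Then $s\mapsto x\oplus su$ is a geodesic whose velocity has the constant coordinates $u$. This device is left trivialization, which was used for momentum methods on Lie groups in [11, 12].

**The algorithm:** Fix a friction $c>0$ and a starting state $(x_0,v_0)$. The BOA scheme of [1] damps the velocity (B), adds force and noise (O), and follows a geodesic (A). In the quaternion frame, its states $\varphi_k=(x_k,v_k)$ obey

$$
v_{k+1}=av_k-hg(x_k)+\sigma z_k,\qquad x_{k+1}=x_k\oplus hv_{k+1}. \tag{2}
$$

Here $a=e^{-ch}$, $\sigma^2=2ch/\beta$, and the $z_k$ are independent standard Gaussian vectors in $\mathbb R^d$. (The updates printed in the appendix of [1] omit the factor $\sqrt h$ in $\sigma$. We use the exact solution of the O equation that defines the scheme.) The underlying diffusion has generator

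$$
\mathcal L=v\cdot\nabla_x-(g+cv)\cdot\nabla_v+\frac c\beta\,\Delta_v. \tag{3}
$$

## 3 The Proposed Analysis

**Setting:** We work under the three assumptions of [1], recalled in Appendix A. They require a Lipschitz gradient with constant $L$ (**H1**), the moment bound $\int|x|^2d\mu_\beta\le C/\beta$ (**H2**), and a solution of $\mathcal L\psi=U-\bar U_\beta$ whose derivatives have bounded moments along the chain (**H3**). In [1], "small enough" means

$$
\beta\le\beta_0\triangleq\frac{6\Lambda}{L\pi^2},\qquad \Lambda\triangleq\log\frac{CL\pi^4e}{3n}.
$$

Any upper bound on $\beta$ suffices for our theorem. In fact **H2** already supplies one, since $|x|^2\ge n$ forces $\beta\le C/n$. Step sizes range over $0<h\le h_0$, where $h_0$ is arbitrary and fixed. Such a range is implicit in (1), whose $\mathcal O(h)$ term comes from a small-step expansion.

**Theoretical analysis:** Our main result is the following.

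**Theorem 1.** *Under **H1**–**H3**, the iterates (2) satisfy, for all $N\ge1$,*

$$
\bigl|\mathbb E\hat U_N-U^\star\bigr|\;\le\;\sup_{k\ge0}\mathbb E\bigl[U(x_k)-U^\star\bigr]\;\le\;\frac K\beta ,
$$

*where $K$ depends only on $n$, $c$, $h_0$, $|v_0|$ and the constants in the assumptions. In particular, (1) holds.*

*Sketch of the proof.* Let $F=\max_{k\le N}\mathbb Ef(x_k)$. Smoothness gives $\|g(x_k)\|_2\lesssim\sqrt F$. The velocity is a geometrically weighted sum of past gradients and noises, so $\|v_k\|_2\lesssim\sqrt F+\beta^{-1/2}$. Since $\mathcal L$ is affine in $g$ and $v$, the identity $f=\bar f+\mathcal L\psi$ yields $F\lesssim\bar f+\sqrt F+1/\beta$. Jensen's inequality gives $\bar f\lesssim1/\beta$, and we solve for $F$. Appendices B–D contain the complete proof. ∎

**The coefficient of $1/\beta$:** Like the implied constant in (1), $K$ involves the constants of **H3**. The appendix of [1] also identifies a coefficient for the last term of (1), namely $3n\Lambda$, which does not involve them. The moment bounds from our proof let us recover it.

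**Proposition 1.** *Under **H1**–**H3** and for $\beta\le\beta_0$,*

$$
\bigl|\mathbb E\hat U_N-U^\star\bigr|\le K_\beta\Bigl(\frac\beta{Nh}+\frac h\beta\Bigr)+\frac{3n\Lambda}{\beta},
$$

*where $K_\beta$ depends only on $\beta$ and the quantities listed in Theorem 1.*

The proof, in Appendix E, bounds the sampling bias by a multiple of $1/(Nh)+\sqrt h$. We neither use nor reprove the first-order bias estimate stated as an intermediate step in [1, Corollary 1].

## 4 Conclusion

We have derived the guarantee for TG-MCMC from one self-bounding inequality, and shown that it holds for each iterate. The proof also clarifies the role of the assumptions. Condition **H3** supplies the stability of the chain, while **H2** keeps $\beta$ bounded, so neither (1) nor Theorem 1 describes the limit $\beta\to\infty$. Verifying the assumptions for specific pose graph posteriors is a separate problem.

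# Appendix

## A Assumptions

**H1.** The Riemannian gradient $\operatorname{grad}U$, viewed as a vector in $\mathbb R^{7n}$, satisfies $|\operatorname{grad}U(x)-\operatorname{grad}U(x')|\le L\,\mathrm d_{\mathcal X}(x,x')$.

**H2.** $\int|x|^2\,d\mu_\beta\le C/\beta$.

**H3.** The equation $\mathcal L\psi=U-\bar U_\beta$ has a $C^3$ solution. There are a function $V$ and constants $C_j,r_j,C'>0$ such that $|D^j\psi|\le C_jV^{r_j}$ for $j=0,1,2,3$. Moreover, for $0<r\le2\max_jr_j$:

- (a) $\sup_{k\ge0}\mathbb EV^r(\varphi_k)<\infty$;
- (b) $V^r\le C'\bigl(V^r(\varphi)+V^r(\varphi')\bigr)$ on every segment with endpoints $\varphi,\varphi'$.

As in [1, 4], the bounds in (a) count among the constants of the assumptions.

In [1], **H3** is written in local coordinates. Since no single chart covers $\mathcal X$, we read it in the global quaternion frame. Thus $D=(\nabla_x,\nabla_v)$, and a segment is a curve $s\mapsto(x\oplus su,\,v+sw)$ with $s\in[0,1]$. Appendix F shows that Theorem 1 also holds if derivatives are taken in ambient coordinates or in a finite atlas.

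Theorem 1 uses **H3** only through the Poisson equation and the finiteness of

$$
M_1\triangleq\sup_k\|D\psi(\varphi_k)\|_2,\qquad M_2\triangleq\sup_k\mathbb E|\Delta_v\psi(\varphi_k)| ,
$$

which follows from (a). Third derivatives and (b) are needed only for Proposition 1.

## B Proof of Theorem 1

We use two elementary lemmas, proved in the next two sections.

**Lemma 1.** *Under **H1**, for all $x\in\mathcal X$ and $u\in\mathbb R^d$,*

$$
|U(x\oplus u)-U(x)-g(x)\cdot u|\le\tfrac L2|u|^2. \tag{4}
$$

*Consequently, $|g(x)|^2\le2Lf(x)$ and $f(x)\le\frac L2\,\mathrm d_{\mathcal X}(x,x^\star)^2$.*

**Lemma 2.** *Under **H1** and **H2**,*

$$
\bar f\le\frac{3n}{2\beta}\log\frac{eCL}{3n}+\frac{nL\pi^2}4 .
$$

*Proof of Theorem 1.* Fix $N$ and let $F\triangleq\max_{0\le k\le N}\mathbb Ef(x_k)$. By Lemma 1, $g$ grows at most linearly and $f$ at most quadratically. By induction the iterates are square integrable, so $F<\infty$. For $k\le N$, Lemma 1 gives

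$$
\|g(x_k)\|_2\le\sqrt{2LF}. \tag{5}
$$

Unrolling (2), we have

$$
v_k=a^kv_0-h\sum_{j<k}a^{k-1-j}g(x_j)+\sigma\sum_{j<k}a^{k-1-j}z_j. \tag{6}
$$

Recall that $1/(1-e^{-y})\le1+1/y$ for $y>0$. The weights on the gradients therefore sum to at most $h/(1-a)\le h+1/c$. The Gaussian term has second moment at most $d\sigma^2/(1-a^2)\le(1+2ch)d/\beta$. By the triangle inequality,

$$
\|v_k\|_2\le\nu+(h+1/c)\sqrt{2LF},\qquad \nu\triangleq|v_0|+\sqrt{(1+2ch)d/\beta}. \tag{7}
$$

The Poisson equation and (3) give the pointwise bound

$$
f=\bar f+\mathcal L\psi\le\bar f+\bigl((1+c)|v|+|g|\bigr)|D\psi|+\frac c\beta|\Delta_v\psi|. \tag{8}
$$

Evaluate (8) at $\varphi_k$, take expectations, and apply Cauchy–Schwarz with (5) and (7). Put $\kappa\triangleq1+(1+c)(h+1/c)$. Maximizing over $k\le N$, we obtain

$$
F\le\bar f+\kappa M_1\sqrt{2LF}+(1+c)\nu M_1+\frac{cM_2}\beta .
$$

Since $\kappa M_1\sqrt{2LF}\le F/2+L\kappa^2M_1^2$ and $F$ is finite,

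$$
\boxed{\;F\le2\bar f+2L\kappa^2M_1^2+2(1+c)\nu M_1+\frac{2cM_2}{\beta}.\;} \tag{9}
$$

The right side does not depend on $N$. By Lemma 2 it is $\mathcal O(1+\beta^{-1/2}+\beta^{-1})$, which is $\mathcal O(1/\beta)$ because $\beta\le C/n$. Finally, $0\le\mathbb E\hat U_N-U^\star\le F$. ∎

Inequality (9) holds for every $h>0$. It also shows that the order $1/\beta$ persists if $M_1$ is allowed to grow like $\beta^{-1/2}$ as $\beta$ decreases.

## C Proof of Lemma 1

This is the usual descent lemma [13], taken along a geodesic as in [1]. The use of $|g|^2\le2Lf$ as a self-bounding property is familiar from learning theory [14].

*Proof.* Let $\gamma(s)=x\oplus su\in\mathbb R^{7n}$ and $G(s)=\operatorname{grad}U(\gamma(s))$. Then $(U\circ\gamma)'=G\cdot\gamma'$, and $G$ is $L|u|$-Lipschitz. The vector $\gamma''$ is normal to $\mathcal X$, so $G\cdot\gamma''=0$. Hence $|(U\circ\gamma)''|=|G'\cdot\gamma'|\le L|u|^2$ almost everywhere, which gives (4).

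Taking $u=-g(x)/L$ yields $U^\star\le U(x)-|g(x)|^2/(2L)$. Applying (4) at $x^\star$, where $g$ vanishes, along a shortest geodesic to $x$ yields the last claim. ∎

## D Proof of Lemma 2

As in [1, 7], we bound the normalizing constant from below. In place of their entropy estimates we apply Jensen's inequality directly. Beltrán and Hardy [15, Lemma 2.2] argue similarly for a finite reference measure.

*Proof.* Normalize each sphere to have volume one, and let $Z=\int e^{-\beta f}dx$. Let $\theta_i\in[0,\pi]$ be the angle between $q_i$ and $q_i^\star$. Lemma 1 gives

$$
f\le\frac L2\Bigl(\sum_i\theta_i^2+|t-t^\star|^2\Bigr),
$$

so $\bar f<\infty$ by **H2**. The symmetry $q_i\mapsto-q_i$ exchanges $\theta_i$ and $\pi-\theta_i$, whence $\int\theta_i^2\,dq_i\le\pi\int\theta_i\,dq_i=\pi^2/2$. Jensen's inequality on the spheres and a Gaussian integral in $t$ now give

$$
Z\ge e^{-n\beta L\pi^2/4}\Bigl(\frac{2\pi}{\beta L}\Bigr)^{3n/2}.
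$$

Put $\lambda=3n\beta/(2C)$. By **H2** and Jensen's inequality for $\mu_\beta$,

$$
\begin{aligned}
\beta\bar f-\frac{3n}2&\le\int(\beta f-\lambda|t|^2)\,d\mu_\beta\le\log\int e^{\beta f-\lambda|t|^2}d\mu_\beta\\
&=\log\frac{(\pi/\lambda)^{3n/2}}Z\le\frac{3n}2\log\frac{CL}{3n}+\frac{n\beta L\pi^2}4 .
\end{aligned}
$$

Rearranging proves the lemma. ∎

The proof of Theorem 1, and hence of (1), is now complete.

## E Proof of Proposition 1

We telescope $\psi$ along the chain, following [5]. Gaussian integration by parts replaces their higher-order Taylor expansion, so second moments suffice.

*Proof.* Here implied constants may depend on $\beta$, but not on $k$, $N$, $h$ or $s$. Fix $k$, and write $(x,v)=\varphi_k$, $(x',v')=\varphi_{k+1}$ and $z=z_k$. Join the two states by the segment

$$
y(s)=(x(s),v(s))\triangleq\bigl(x\oplus shv',\;v+s(v'-v)\bigr),\qquad s\in[0,1].
$$

Its length is at most $\ell\triangleq h|v'|+|v'-v|$. By (5), (7) and (9), the velocities and gradients along the chain are bounded in $L^2$, so (2) gives $\|\ell\|_2=\mathcal O(\sqrt h)$. By **H3**, the variable $W\triangleq\max_{j\le3}\sup_s|D^j\psi(y(s))|$ satisfies $\|W\|_2=\mathcal O(1)$.

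With $b\triangleq\bigl(v',\,-g(x)-\frac{1-a}hv\bigr)$, the fundamental theorem of calculus gives

$$
\psi(\varphi_{k+1})-\psi(\varphi_k)=\int_0^1\bigl[h\,b\cdot D\psi(y(s))+\sigma z\cdot\nabla_v\psi(y(s))\bigr]ds. \tag{10}
$$

*Drift term.* The drift of $\mathcal L$ at $y(s)$ is $\bigl(v(s),-g(x(s))-cv(s)\bigr)$. It differs from $b$ by $\mathcal O(\ell+h|v|)$, because $g$ is Lipschitz (Lemma 3 below) and $|(1-a)/h-c|\le c^2h/2$. By Cauchy–Schwarz, substituting it for $b$ changes the expectation of (10) by $\mathcal O(h^{3/2})$.

*Noise term.* Condition on $\varphi_k$ and use the identity $\mathbb E[z_iH(z)]=\mathbb E[\partial_iH(z)]$, valid for $H\in C^1$ when both integrands are integrable. We have $\partial_{z_i}v(s)=s\sigma e_i$. We also have $|\partial_{z_i}x(s)|\le h\sigma$, since the differential of $\omega\mapsto e^\omega$ has norm at most one. The bound on $W$ supplies integrability, and we get

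$$
\mathbb E\bigl[\sigma z\cdot\nabla_v\psi(y(s))\bigr]=2s\,\frac{ch}\beta\,\mathbb E\Delta_v\psi(y(s))+\mathcal O(h^2).
$$

Now $\int_0^1(2s-1)\,ds=0$ and $\Delta_v\psi(y(s))-\Delta_v\psi(y(0))=\mathcal O(W\ell)$. Under the integral, the factor $2s$ can therefore be replaced by $1$ at a cost of $\mathcal O(h^{3/2})$.

*Summation.* Combining the two terms,

$$
\begin{aligned}
\mathbb E[\psi(\varphi_{k+1})-\psi(\varphi_k)]&=h\int_0^1\mathbb E\,\mathcal L\psi(y(s))\,ds+\mathcal O(h^{3/2})\\
&=h\bigl(\mathbb EU(x_{k+1})-\bar U_\beta\bigr)+\mathcal O(h^{3/2}).
\end{aligned}
$$

The last step uses the Poisson equation and the bound $\mathbb E|U(x(s))-U(x')|=\mathcal O(h)$, which follows from (4) at $x'$. Sum over $k<N$ and divide by $Nh$. Since $\mathbb E|\psi(\varphi_k)|$ is bounded, there is a constant $A$ with

$$
|\mathbb E\hat U_N-\bar U_\beta|\le A\Bigl(\frac1{Nh}+\sqrt h\Bigr)\le\frac A{Nh}+\frac{A^2\beta h}4+\frac1\beta .
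$$

For $\beta\le\beta_0$ we have $nL\pi^2/4\le3n\Lambda/(2\beta)$, so Lemma 2 gives

$$
\bar f\le\frac{3n\Lambda-6n\log\pi}\beta\le\frac{3n\Lambda-1}\beta .
$$

Adding the last two displays proves the claim with $K_\beta=\max\{A/\beta,\,A^2\beta^2/4\}$. ∎

## F Technical Results

We write $g^q$ and $v^q$ for the rotational parts of $g$ and $v$.

**Lemma 3.** *Under **H1**, $|g^q|\le L\pi\sqrt n$, and $g$ is Lipschitz with constant $L(1+\pi\sqrt n)$.*

*Proof.* For fixed $t$, the function $U(\cdot,t)$ has a critical point on the compact manifold $(\mathbb S^3)^n$, whose diameter is $\pi\sqrt n$. The first claim follows from **H1**. The $i$-th rotational component of $g$ is the quaternion product $\bar q_i\operatorname{grad}_{q_i}U$. Therefore

$$
|g(x)-g(x')|\le|\operatorname{grad}U(x)-\operatorname{grad}U(x')|+|g^q(x')|\max_i|q_i-q_i'|,
$$

which gives the second claim. ∎

**Other coordinates in H3:** Suppose the derivatives of $\psi$ are taken in ambient coordinates, or in a finite atlas of relatively compact charts on the spheres. Then (8) holds up to constant factors on the derivative terms, with $|D^2\psi|$ in place of $|\Delta_v\psi|$, and with one extra term $\mathcal O(|v^q|^2|D\psi|)$ from the geodesic equation.

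By (6) and Lemma 3, $v_k^q$ is the sum of a uniformly bounded vector and a centered Gaussian vector of variance $\mathcal O(1/\beta)$. Hence $(\mathbb E|v_k^q|^4)^{1/2}=\mathcal O(1/\beta)$. By Cauchy–Schwarz, the extra term adds $\mathcal O(M_1/\beta)$ to (9), so Theorem 1 holds under these readings as well.
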